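# Sharp Generalization Analysis for Mixtures of Pointwise and Pairwise Learning: What $n^2$ Pairs Are Worth to SGD and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise and pairwise learning (PPL) trains on a weighted sum of a loss over $n$ examples and a loss over all their pairs. The existing stability bounds for PPL have the same order as in pointwise learning, whereas the variance of a U-statistic suggests an effective sample size of up to $n^2$. We determine the true worst-case behavior of stochastic gradient descent (SGD) and regularized risk minimization (RRM) for convex Lipschitz losses. The bounds match up to absolute constants for every mixture weight and every level of first-order noise.

For degenerate problems, the generalization error of RRM is $\Theta(1/(\lambda n\log n))$, and the optimally tuned excess risk of both algorithms is $\Theta(1/\sqrt{n\log n})$. The upper bounds use a new multiscale stability measure, which improves on the classical order $1/(\lambda n)$. The lower bounds show that both algorithms are nevertheless polynomially suboptimal. For RRM, one problem defeats the whole regularization path.

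## 1 Introduction

A pointwise loss scores a model on one example, and a pairwise loss scores it on two. Methods for feature selection, ranking and recommendation often combine the two with weights $\tau$ and $1-\tau$. Wang et al. (2023) gave the first generalization analysis of this PPL framework. For $L$-Lipschitz losses, they proved that RRM with strong convexity parameter $\lambda$ is $O((2-\tau)L^2/(\lambda n))$-uniformly stable. They also obtained excess risk $\tilde O(n^{-1/2})$ for RRM and, under smoothness, for SGD.

These bounds change only by a constant factor with $\tau$. They therefore leave open what a learner gains from its $n(n-1)$ pairwise terms.

The classical theory of U-statistics suggests a large gain. Let $\sigma$ measure the gradient noise that can be attributed to single examples. At a fixed model, the empirical gradient has variance
$$O\big(\sigma^2/n+(1-\tau)^2L^2/n^2\big).\tag{1}$$
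For linear losses, the generalization error of unconstrained RRM is exactly this variance divided by $\lambda$. So in the degenerate case $\sigma=0$, variance predicts an effective sample size of $n^2$, while stability predicts $n$.

We show that neither prediction is correct. For $\tau\le 1/2$ and $\sigma\le L/2$, the worst-case effective sample size of both SGD and RRM is of order
$$n\log\min\{n,\;L/\sigma\}.$$
Table 1 displays the degenerate case. Section 4 covers all $\tau$ and $\sigma$.

| Analysis | Generalization error of RRM | Tuned excess risk |
|---|---|---|
| Stability (Lei et al. 2020, 2021; Wang et al. 2023) | $O(1/(\lambda n))$ | $\tilde O(1/\sqrt n)$ |
| Variance (1), for linear losses | $O(1/(\lambda n^2))$ | $O(1/n)$ |
| **This paper, SGD and RRM** | $\Theta(1/(\lambda n\log n))$ | $\Theta(1/\sqrt{n\log n})$ |

*Table 1: Dimension-free bounds for $\sigma=0$, $\tau\le1/2$ and $L=1$.*

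The paper makes two contributions. The first is a stability analysis that resamples the training set at many scales at once. It yields a logarithmic gain without any smoothness or capacity assumption. The second is a family of convex problems, including exactly degenerate ones, on which no larger gain is possible.

## 2 Related Work

**Pointwise and pairwise learning.** An early PPL model is the constraint-guided feature selection of Liu and Zhang (2016). The analysis of Wang et al. (2023) builds on pairwise stability theory (Agarwal and Niyogi 2009; Lei et al. 2020, 2021). Those bounds do not use the Hoeffding decomposition of the loss. Clémençon et al. (2008) do use it, and control the degenerate part at order $1/n$ over VC-type classes. Our lower bounds show that convexity and regularization cannot replace such a capacity condition.

**Generalization analysis.** Uniform stability (Bousquet and Elisseeff 2002; Hardt et al. 2016) and on-average stability (Shalev-Shwartz et al. 2010; Lei and Ying 2020) compare samples that differ in one example. For nonsmooth SGD they give the order $\eta T/n+\eta\sqrt T$ (Bassily et al. 2020; Lei et al. 2021). Our analysis uses the Efron–Stein decomposition and its noise operator (Efron and Stein 1981; O'Donnell 2014). Soloff et al. (2024) use resampling to make an algorithm stable. Here the algorithm is unchanged, and resampling occurs only in the proof.

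**Lower bounds.** Penalties that the sample fails to see go back to Shalev-Shwartz et al. (2010) and Feldman (2016). Amir et al. (2021), Vansover-Hager et al. (2025) and Burla and Livni (2026) drive gradient methods or empirical minimizers into such regions. These constructions are pointwise, so they have no counterpart at $\sigma=0$, where a pointwise loss is deterministic up to an additive constant. One step of our SGD lower bound adapts their idea of storing the sample in the iterate and then moving along fresh coordinates.

## 3 Preliminaries

### 3.1 Pointwise and pairwise learning

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from $\rho$. The parameter space $\mathcal W$ is a closed convex subset of the Euclidean unit ball, of any finite dimension, with $0\in\mathcal W$.

The losses $f(\mathbf w;z)$ and $g(\mathbf w;z,z')$ are bounded and measurable. They are convex and $L$-Lipschitz in $\mathbf w$. We take $g$ symmetric, since symmetrizing changes no risk. Put $R^{point}=\mathbb E f(\cdot;z)$, $R^{pair}=\mathbb E g(\cdot;z,z')$, and
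$$R=\tau R^{point}+(1-\tau)R^{pair},\qquad R_S=\frac\tau n\sum_i f(\cdot;z_i)+\frac{1-\tau}{n(n-1)}\sum_{i\ne j}g(\cdot;z_i,z_j).$$
For an algorithm $A$, write
$$\mathrm{Gen}(A)=\mathbb E[R(A(S))-R_S(A(S))],\qquad \mathrm{Exc}(A)=\mathbb E R(A(S))-\min_{\mathcal W}R .$$

**Definition 1** (First-order noise). Let $\sigma_f$ and $\sigma_g$ be the suprema over $z$ of the Lipschitz constants of
$$f(\cdot;z)-R^{point}\qquad\text{and}\qquad \mathbb E_{z'}g(\cdot;z,z')-R^{pair},$$
respectively. We call $g$ *degenerate* if $\sigma_g=0$. For $\sigma\in[0,2L]$, let $\mathcal P=\mathcal P(L,\tau,\sigma)$ be the class of problems $(\mathcal W,\rho,f,g)$ with $\tau\sigma_f+(1-\tau)\sigma_g\le\sigma$.

The choice $\sigma=2L$ imposes no restriction. Our results are expressed through
$$\kappa=(1-\tau)L,\qquad \nu=\max\{\sigma,\kappa\},$$
$$K=\max\Big\{1,\Big\lfloor\log_2\min\Big\{n,\frac{\nu^2}{\sigma^2}\Big\}\Big\rfloor\Big\},\qquad \varepsilon_n=\frac{\nu}{\sqrt{nK}} .$$
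We assume $\nu>0$ and read $\nu/0$ as $\infty$. The letters $c,C$ denote positive absolute constants.

### 3.2 Algorithmic stability

Let $S_i$ and $S_{i,j}$ be obtained from $S$ by replacing the indicated examples with independent copies. Let $S^{(p)}$ be obtained by replacing each example independently with probability $p$. We use the rates
$$p_j=2^{K-j}/n,\qquad j=1,\dots,K,$$
which lie in $[1/n,1/2]$.

**Definition 2** (PPL multiscale stability). For a bounded vector-valued function $\mathbf w$ of the sample, define the seminorm
$$\|\mathbf w\|_*^2=\frac12\sum_{j=1}^K j\;\mathbb E\big\|\mathbf w(S)-\mathbf w(S^{(p_j)})\big\|^2 .$$
An algorithm $A$ is *$\gamma$-multiscale stable* if $\mathbb E_A\|A\|_*^2\le\gamma^2$. Here $\mathbb E_A$ averages over its internal randomness, which is shared by the two samples.

**Remark 1.** The term $j=K$ replaces one example on average, as in on-average argument stability. When $\sigma=0$, the term $j=1$ replaces a constant fraction of the sample. We will bound this entire weighted sum at the order previously known for a single replacement.

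## 4 Main Results

Theorems 1–4 hold for every problem in $\mathcal P$. All proofs are in Appendix B.

### 4.1 Multiscale stability-based generalization

**Theorem 1.** *If $A$ is $\gamma$-multiscale stable, then*
$$\frac1n\sum_{i=1}^n\mathbb E\|A(S)-A(S_i)\|^2\le\frac{8\gamma^2}{K^2}\qquad\text{and}\qquad|\mathrm{Gen}(A)|\le\frac{15\,\nu\gamma}{K}.$$

To verify multiscale stability, we compare a model with its resampled average. Define
$$(Q_p\mathbf w)(S)=\mathbb E[\mathbf w(S^{(p)})\mid S],\qquad M=\sum_{j=1}^Kj,\qquad Q=\frac1M\sum_{j=1}^K j\,Q_{p_j}.$$

**Theorem 2** (Resampling inequality). *Every $\mathcal W$-valued function $\mathbf w$ of the sample satisfies*
$$M\,\mathbb E\big[R_S(Q\mathbf w)-R_S(\mathbf w)\big]\le\frac{256\,\nu}{n}\,\|\mathbf w\|_* .$$

**Remark 2.** Resampling examples outside a given pair cannot increase the expected loss of that pair, by Jensen's inequality. Resampling within the pair costs $\sigma_g$ on the part of $\mathbf w$ that depends on one of its members. It costs $L$ only on the much smaller part that depends on both. The weights in Definition 2 are chosen so that both costs are bounded by $\|\mathbf w\|_*$ itself.

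### 4.2 Generalization bounds of SGD for PPL

Start at $\mathbf w_1=0$. At step $t$, draw $(i_t,j_t)$ uniformly among pairs of distinct indices and set
$$\mathbf w_{t+1}=\mathrm{Proj}_{\mathcal W}(\mathbf w_t-\eta\xi_t),\qquad \xi_t=\tau\nabla f(\mathbf w_t;z_{i_t})+(1-\tau)\nabla g(\mathbf w_t;z_{i_t},z_{j_t}).$$
Here $\nabla$ denotes a fixed measurable choice of subgradients of norm at most $L$. The output is $A_{\eta,T}(S)=\frac1T\sum_{t=1}^T\mathbf w_t$.

**Theorem 3.** *The algorithm $A_{\eta,T}$ is $\gamma$-multiscale stable with $\gamma=512\,\nu\eta T/n+KL\eta\sqrt T$. Consequently,*
$$|\mathrm{Gen}(A_{\eta,T})|\le C\Big(\frac{\nu^2\eta T}{nK}+\nu L\eta\sqrt T\Big).$$
*If $T\ge(nKL/\nu)^2$ and $\eta=1/(T\varepsilon_n)$, then $\mathrm{Exc}(A_{\eta,T})\le C\varepsilon_n$.*

### 4.3 Generalization bounds of RRM for PPL

Let $r$ be a continuous $\lambda$-strongly convex regularizer, and put $F_S=R_S+r$ and $F=R+r$. RRM returns the minimizer of $F_S$ over $\mathcal W$. We write $A_\lambda$ for RRM with $r=\frac\lambda2\|\cdot\|^2$.

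**Theorem 4.** *RRM is $\frac{512\nu}{\lambda n}$-multiscale stable, and*
$$\mathbb E F(A(S))-\min_{\mathcal W}F\;\le\;\mathrm{Gen}(A)\;\le\;\frac{C\nu^2}{\lambda nK}.$$
*In particular, $\mathrm{Exc}(A_\lambda)\le C\varepsilon_n$ for $\lambda=\varepsilon_n$.*

**Remark 3.** The first-order noises of $f$ and $g$ may cancel in the mixture. To exploit this, apply the theorems with $\tau=0$ to the single pairwise loss $\frac\tau2(f(\cdot;z)+f(\cdot;z'))+(1-\tau)g(\cdot;z,z')$, which has the same risks.

### 4.4 Matching lower bounds

**Theorem 5.** *Let $n\ge32$.*

*(a) For every $\lambda\ge\nu/(nK)$, some problem in $\mathcal P$ satisfies*
$$\mathrm{Gen}(A_\lambda)\;\ge\;\mathbb E F(A_\lambda(S))-\min_{\mathcal W} F\;\ge\;\frac{c\,\nu^2}{\lambda nK}.$$

*(b) There is a single problem in $\mathcal P$ with the following property. With probability at least $0.99$, simultaneously for all $\lambda\ge0$, every minimizer $\mathbf w$ of $R_S+\frac\lambda2\|\cdot\|^2$ satisfies $R(\mathbf w)-\min_{\mathcal W} R\ge c\,\varepsilon_n$.*

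Part (b) rules out every way of selecting $\lambda$, even one that knows the population risk.

**Theorem 6.** *Let $n\ge32$. For every $\eta>0$ and $T\ge1$, some problem in $\mathcal P$ satisfies $\mathrm{Exc}(A_{\eta,T})\ge c\,\varepsilon_n$.*

Theorems 3–6 together give the exact rate.

**Corollary 1.** *For all $n\ge32$, $\tau\in[0,1]$ and $\sigma\in[0,2L]$ with $\nu>0$,*
$$\inf_{\lambda>0}\,\sup_{\mathcal P}\,\mathrm{Exc}(A_\lambda)\;\asymp\;\inf_{\eta,T}\,\sup_{\mathcal P}\,\mathrm{Exc}(A_{\eta,T})\;\asymp\;\frac{\nu}{\sqrt{nK}},$$
*with absolute implied constants.*

**Remark 4.** The two paradigms respond very differently to a reduction of noise. For $\tau=1$, the worst-case generalization error of RRM is of order $\sigma^2/(\lambda n)$, in agreement with (1). For $\tau\le1/2$ and $\sigma\le L/2$, it is of order
$$\frac{L^2}{\lambda n\log\min\{n,L/\sigma\}}.$$
Smaller first-order noise thus helps quadratically in pointwise learning, but only logarithmically once the pairwise loss has substantial weight.

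This limitation belongs to the two algorithms. The standard device of recentering the regularizer on fresh data (Foster et al. 2019; Feldman et al. 2020) already avoids it.

**Proposition 1.** *Let $n\ge4$ and $\bar\sigma=\sigma+\kappa/\sqrt n$. Two rounds of RRM on disjoint halves of $S$ achieve excess risk $C\sqrt{\nu\bar\sigma/n}$ on $\mathcal P$.*

For $\sigma=0$ this is $O(n^{-3/4})$. Hence SGD and RRM are polynomially suboptimal on degenerate convex problems under every tuning considered above.

## 5 Conclusion

We determined the worst-case generalization error of RRM, and the tuned excess risk of SGD and RRM, for convex Lipschitz PPL. Using all pairs multiplies their effective sample size by a factor of order $K$, which is at most $\log_2 n$.

The upper bounds hold in expectation, and the SGD lower bound concerns constant steps with uniform averaging. The hard problems have very large dimension and curvature. Sharp high-probability bounds, and the dependence on dimension and smoothness, are left open.

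## References

- Agarwal, A.; Bartlett, P.; Ravikumar, P.; Wainwright, M. 2012. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Agarwal, S.; Niyogi, P. 2009. Generalization bounds for ranking algorithms via algorithmic stability. *JMLR*.
- Amir, I.; Koren, T.; Livni, R. 2021. SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Bassily, R.; Feldman, V.; Guzmán, C.; Talwar, K. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- Bousquet, O.; Elisseeff, A. 2002. Stability and generalization. *JMLR*.
- Burla, T.; Livni, R. 2026. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Clémençon, S.; Lugosi, G.; Vayatis, N. 2008. Ranking and empirical minimization of U-statistics. *Ann. Statist.*
- Efron, B.; Stein, C. 1981. The jackknife estimate of variance. *Ann. Statist.*
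- Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Feldman, V.; Koren, T.; Talwar, K. 2020. Private stochastic convex optimization: optimal rates in linear time. *STOC*.
- Foster, D.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; Woodworth, B. 2019. The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- Hardt, M.; Recht, B.; Singer, Y. 2016. Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Lei, Y.; Ledent, A.; Kloft, M. 2020. Sharper generalization bounds for pairwise learning. *NeurIPS*.
- Lei, Y.; Liu, M.; Ying, Y. 2021. Generalization guarantee of SGD for pairwise learning. *NeurIPS*.
- Lei, Y.; Ying, Y. 2020. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
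- Liu, M.; Zhang, D. 2016. Pairwise constraint-guided sparse learning for feature selection. *IEEE Trans. Cybernetics*.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR*.
- Soloff, J.; Barber, R.; Willett, R. 2024. Bagging provides assumption-free stability. *JMLR*.
- Vansover-Hager, S.; Koren, T.; Livni, R. 2025. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
- Wang, J.; Chen, J.; Chen, H.; Gu, B.; Li, W.; Tang, X. 2023. Stability-based generalization analysis for mixtures of pointwise and pairwise learning. *AAAI*. arXiv:2302.09967.

## A. Notations

| Symbol | Meaning |
|---|---|
| $\tau,\ L,\ \sigma$ | mixture weight, Lipschitz constant, first-order noise |
| $\kappa,\ \nu$ | $(1-\tau)L$ and $\max\{\sigma,\kappa\}$ |
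| $K,\ p_j,\ M$ | number of scales, resampling rates, $K(K+1)/2$ |
| $\varepsilon_n$ | $\nu/\sqrt{nK}$ |
| $Q_p,\ Q$ | resampling operators |
| $E_i,\ D_i$ | expectation over $z_i$, and $\mathrm{Id}-E_i$ |
| $\mathbf w^I,\ W_d$ | Efron–Stein components, and their mass at degree $d$ |

## B. Proofs of main theoretical results

Sections B.1–B.3 prove the upper bounds. Section B.4 builds the main hard problem, which is used in B.5 and B.6.

### B.1 Proof of Theorem 1

We use the Efron–Stein decomposition (O'Donnell 2014, Chapter 8):
$$\mathbf w=\sum_{I\subseteq[n]}\mathbf w^I,\qquad \mathbf w^I=\prod_{i\in I}D_i\prod_{i\notin I}E_i\,\mathbf w .$$
The components are orthogonal, and $Q_p\mathbf w^I=(1-p)^{|I|}\mathbf w^I$. Put $W_d=\sum_{|I|=d}\mathbb E\|\mathbf w^I\|^2$ and
$$\varphi(d)=\sum_{j=1}^K j\big(1-(1-p_j)^d\big),\qquad\psi(d)=\sum_{j=1}^Kj\,p_j(1-p_j)^{d-2}.$$
Then
$$\|\mathbf w\|_*^2=M\,\mathbb E\langle\mathbf w,\mathbf w-Q\mathbf w\rangle=\sum_d\varphi(d)W_d.\tag{2}$$

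**Lemma 1.** *For $1\le d\le n$,*
$$\varphi(d)\ge\frac{K^2d}{4n}\qquad\text{and}\qquad d\,\psi(d)\le64\sqrt{\varphi(d)}\,\min\{1,\sqrt{dp_1}\}.$$

*Proof.* Let $x_j=dp_j$, so that $x_{j+1}=x_j/2$ and $x_j\ge d/n$. We have
$$\varphi(d)\ge\sum_j j\,(1-\exp(-x_j))\ge\frac12\sum_jj\min\{1,x_j\},$$
which gives the first claim.

Since $p_j\le1/2$, we have $d\psi(d)\le4X$, where $X=\sum_j jx_j\exp(-x_j)$. If $x_1<1$, then $X\le4x_1$ and $\varphi(d)\ge x_1/2$, which suffices.

Otherwise let $J$ be the last index with $x_J\ge1$. Then $\varphi(d)\ge J^2/4$. Using $x\exp(-x)\le1/x$,
$$X\le J\sum_{j\le J}\frac1{x_j}+\sum_{i\ge1}(J+i)2^{1-i}\le4J+4\le16\sqrt{\varphi(d)}.\qquad\square$$

**Proof of Theorem 1.** Fix the internal randomness and let $\mathbf w=A$. By (2) and Lemma 1,
$$\Delta^2:=\frac1n\sum_i\mathbb E\|\mathbf w(S)-\mathbf w(S_i)\|^2=2\sum_d\frac dnW_d\le\frac{8\|\mathbf w\|_*^2}{K^2}.$$

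The centered losses $\bar f=f-R^{point}$ and $\bar g=g-R^{pair}$ are $\sigma_f$-Lipschitz and $2L$-Lipschitz, respectively. By independence,
$$\mathbb E\bar f(\mathbf w(S_i);z_i)=0,\qquad \mathbb E\bar g(\mathbf w(S_{i,j});z_i,z_j)=0.$$
Replace $S_i$ and $S_{i,j}$ by $S$, one example at a time, and average over the indices. This gives
$$|\mathbb E[R(\mathbf w)-R_S(\mathbf w)]|\le(\tau\sigma_f+4\kappa)\Delta\le5\nu\Delta.$$
Averaging over the internal randomness finishes the proof, since $5\sqrt8<15$. $\square$

### B.2 Proof of Theorem 2

**Reduction to differentiable losses.** Work in the linear span of $\mathcal W$. Let $Y$ have a smooth density with compact support in the interior of $\mathcal W$. Replace each loss $\ell(\mathbf w)$ by $\mathbb E_Y\ell((1-\theta)\mathbf w+\theta Y)$. The new problem belongs to $\mathcal P$, has smooth losses, and converges uniformly to the old one as $\theta\to0$. The theorem involves only function values, so we may assume differentiability.

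**One pair.** Consider the pair $\{1,2\}$. For a $\mathcal W$-valued function $\mathbf x$ of the sample, put $G(\mathbf x)=\mathbb E g(\mathbf x(S);z_1,z_2)$. Let $Q'_p$ resample only $z_3,\dots,z_n$. Then
$$Q_p=Q_p'\big[(1-p)\,\mathrm{Id}+pE_1E_2-p(1-p)D_1D_2\big].\tag{3}$$
Indeed, the bracket multiplies $\mathbf w^I$ by $1$, $1-p$ or $(1-p)^2$ when $|I\cap\{1,2\}|$ is $0$, $1$ or $2$.

Let $\mu_j=j/M$ and $\bar p=\sum_j\mu_jp_j$. Define
$$\mathbf v=\sum_j\frac{\mu_jp_j}{\bar p}Q'_{p_j}\mathbf w,\qquad \mathbf v'=\sum_j\frac{\mu_j(1-p_j)}{1-\bar p}Q'_{p_j}\mathbf w,$$
$$\mathbf c=\sum_j\mu_jp_j(1-p_j)Q'_{p_j}D_1D_2\mathbf w,\qquad \mathbf v_0=E_1E_2\mathbf v .$$
The functions $\mathbf v,\mathbf v',\mathbf v_0$ take values in $\mathcal W$. By (3),
$$Q\mathbf w=(1-\bar p)\mathbf v'+\bar p\,\mathbf v_0-\mathbf c.$$
Jensen's inequality gives $G(Q_p'\mathbf w)\le G(\mathbf w)$, so both $G(\mathbf v)$ and $G(\mathbf v')$ are at most $G(\mathbf w)$. Convexity and the Lipschitz property now yield
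$$G(Q\mathbf w)-G(\mathbf w)\le\bar p\,\big(G(\mathbf v_0)-G(\mathbf v)\big)+L\,\mathbb E\|\mathbf c\|.\tag{4}$$

Let $\xi=\nabla g(\mathbf v_0;z_1,z_2)$. By convexity, $G(\mathbf v_0)-G(\mathbf v)\le-\mathbb E\langle\xi,\mathbf v-\mathbf v_0\rangle$, where
$$\mathbf v-\mathbf v_0=D_1E_2\mathbf v+E_1D_2\mathbf v+D_1D_2\mathbf v.$$
Since $\mathbf v_0$ does not depend on $z_1$ or $z_2$, the vector $D_1E_2\xi$ is the gradient of $\mathbb E_{z'}g(\cdot;z_1,z')-R^{pair}$ at $\mathbf v_0$. Its norm is therefore at most $\sigma_g$, and the same holds for $E_1D_2\xi$. The operators $D_1E_2$ and $E_1D_2$ are orthogonal projections, so
$$G(\mathbf v_0)-G(\mathbf v)\le\sigma_g\,\mathbb E\|D_1E_2\mathbf v\|+\sigma_g\,\mathbb E\|E_1D_2\mathbf v\|+L\,\mathbb E\|D_1D_2\mathbf v\|.\tag{5}$$

For nonempty $e\subseteq[n]$, let $U_e^2=\sum_{I\supseteq e}\psi(|I|)^2\,\mathbb E\|\mathbf w^I\|^2$. The function $M\bar pD_1E_2\mathbf v$ is a combination of the $\mathbf w^I$ with $1\in I$, with coefficients in $[0,\psi(|I|)]$. The same is true of $M\bar pD_1D_2\mathbf v$ and $M\mathbf c$, with $I\supseteq\{1,2\}$. Hence (4) and (5) give
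$$M\big(G(Q\mathbf w)-G(\mathbf w)\big)\le\sigma_g\big(U_{\{1\}}+U_{\{2\}}\big)+2L\,U_{\{1,2\}}.$$

**One point.** Now let $Q'_p$ resample $z_2,\dots,z_n$. The analogue of (3) is $Q_p=Q'_p[(1-p)\mathrm{Id}+pE_1]$, with no correction term. The same argument, with $\mathbf v_0=E_1\mathbf v$, gives
$$M\,\mathbb E[f(Q\mathbf w;z_1)-f(\mathbf w;z_1)]\le\sigma_fU_{\{1\}}.$$

**Averaging.** A set of size $d$ contains a fraction $d/n$ of the points and at most a fraction $d^2/n^2$ of the pairs. By Cauchy–Schwarz,
$$M\,\mathbb E[R_S(Q\mathbf w)-R_S(\mathbf w)]\le2\sigma\Big(\sum_{d\ge1}\frac dn\psi(d)^2W_d\Big)^{1/2}+2\kappa\Big(\sum_{d\ge1}\frac{d^2}{n^2}\psi(d)^2W_d\Big)^{1/2}.$$
By Lemma 1 and (2), the right side is at most $128\big(\sigma\sqrt{p_1/n}+\kappa/n\big)\|\mathbf w\|_*$. Finally, $\sigma\sqrt{p_1/n}=\sigma2^{(K-1)/2}/n\le\nu/n$ by the definition of $K$. $\square$

### B.3 Proofs of Theorems 3 and 4

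**Proof of Theorem 3.** Fix the index sequence, so that $\mathbf w_t$ and $\xi_t$ are functions of $S$. Projection is nonexpansive, so by Definition 2 it does not increase $\|\cdot\|_*$. By (2),
$$\|\mathbf w_{t+1}\|_*^2\le\|\mathbf w_t\|_*^2+2\eta M\,\mathbb E_S\langle\xi_t,Q\mathbf w_t-\mathbf w_t\rangle+\eta^2ML^2.$$

The average of $\xi_t$ over $(i_t,j_t)$ is a subgradient of $R_S$ at $\mathbf w_t$. The averaged inner product is thus at most $R_S(Q\mathbf w_t)-R_S(\mathbf w_t)$. Put $\gamma_t^2=\mathbb E_A\|\mathbf w_t\|_*^2$. Theorem 2 and $M\le K^2$ give
$$\gamma_{t+1}^2\le\gamma_t^2+\frac{512\nu\eta}{n}\gamma_t+\eta^2K^2L^2,\qquad\gamma_1=0.$$
So $\bar\gamma=\max_{t\le T}\gamma_t$ satisfies
$$\bar\gamma^2\le \frac{512\nu\eta T}{n}\,\bar\gamma+\eta^2K^2L^2T.$$
Solving this inequality and applying the triangle inequality proves the stability claim. Theorem 1 then gives the generalization bound.

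The usual regret bound for projected subgradient descent shows that
$$\mathrm{Exc}(A_{\eta,T})\le\mathrm{Gen}(A_{\eta,T})+\frac1{2\eta T}+\frac{\eta L^2}2.$$
With the stated $\eta$ and $T$, every term is $O(\varepsilon_n)$. $\square$

**Proof of Theorem 4.** Let $\mathbf w=A$. Apply Jensen's inequality to the convex function $r-\frac\lambda2\|\cdot\|^2$. Since the eigenvalues of $Q$ lie in $[0,1]$,
$$\mathbb E[r(\mathbf w)-r(Q\mathbf w)]\ge\frac\lambda2\,\mathbb E\big[\|\mathbf w\|^2-\|Q\mathbf w\|^2\big]\ge\frac{\lambda}{2M}\|\mathbf w\|_*^2.$$
As $\mathbf w(S)$ minimizes $F_S$, the left side is at most $\mathbb E[R_S(Q\mathbf w)-R_S(\mathbf w)]$. Theorem 2 gives $\|\mathbf w\|_*\le512\nu/(\lambda n)$, and Theorem 1 bounds $\mathrm{Gen}(A)$.

The first displayed inequality of the theorem follows from $\mathbb E\min F_S\le\min F$. The last claim follows because $0\le r\le\lambda/2$ for $A_\lambda$. $\square$

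### B.4 Construction of the hard problem

We first show that a loss which detects a pair only through rarely used coordinates can be made exactly degenerate.

**Lemma 2.** *Let $\rho$ be uniform on $[N]$ and let $\mathcal W$ be a unit ball. Let $h(\cdot;z,z')=h(\cdot;z',z)$ and $h_0$ be convex $C^3$ functions whose derivatives of orders one to three have operator norm at most $\Lambda$ on $\mathcal W$. Suppose there are orthogonal projections $\Pi_z$ with $\sum_z\Pi_z\preceq\Lambda\,\mathrm{Id}$ such that*
$$h(\mathbf w;z,z')=h_0(\mathbf w)\quad\text{whenever }\Pi_{z'}\mathbf w=0.$$
*Put $\epsilon=6\Lambda\sqrt{\Lambda/N}$. Then there is a symmetric, convex, degenerate loss $\tilde h$ such that, on $\mathcal W$,*
$$|\tilde h-h|\le3\epsilon,\qquad\|\nabla\tilde h-\nabla h\|\le4\epsilon,\qquad|\mathbb E_{z,z'}\tilde h-h_0|\le2\epsilon.$$

*Proof.* The function $\Delta=h(\cdot;z,z')-h_0$ vanishes on $\ker\Pi_{z'}$, and so do its derivatives along that subspace. Take $\|\mathbf w\|,\|\mathbf x\|\le1$ and compare them with their projections onto the kernel. Each of
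$$|\Delta(\mathbf w)|,\qquad|\langle\nabla\Delta(\mathbf w),\mathbf x\rangle|,\qquad|\mathbf x^\top\nabla^2\Delta(\mathbf w)\mathbf x|$$
is then at most $2\Lambda\|\Pi_{z'}\mathbf w\|+4\Lambda\|\Pi_{z'}\mathbf x\|$. The mean of this bound over $z'$ is at most $\epsilon$.

So the value, gradient and Hessian of $\Delta_z=\mathbb E_{z'}h(\cdot;z,z')-h_0$ have norm at most $\epsilon$. Set
$$\tilde h(\cdot;z,z')=h(\cdot;z,z')-\Delta_z-\Delta_{z'}+\epsilon\|\cdot\|^2.$$
Its Hessian is positive semidefinite. Its mean over $z'$ is $h_0-\mathbb E_{z'}\Delta_{z'}+\epsilon\|\cdot\|^2$, which does not depend on $z$. The three estimates follow from these formulas. $\square$

The next lemma produces a sample-dependent ray along which the empirical risk falls while the population risk rises.

**Lemma 3.** *Let $n\ge32$, $0<a\le\nu/(4nK)$ and $\delta>0$. There is a problem in $\mathcal P$ on a unit ball, with $\frac34L$-Lipschitz losses and stochastic gradients of norm at most $\nu/2$, that has the following property. With probability at least $1-\delta$, there is a vector $\mathbf u_S$ with $\|\mathbf u_S\|\le a/4$ such that, for all $\mathbf w\in\mathcal W$ and all $t\ge0$ with $t\mathbf u_S\in\mathcal W$,*
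$$R_S(\mathbf w)\ge-\langle\mathbf u_S,\mathbf w\rangle-\delta,\qquad R_S(t\mathbf u_S)\le-t\|\mathbf u_S\|^2+\delta,\tag{6}$$
$$R(0)\le\delta,\qquad R(t\mathbf u_S)\ge c_0\,\nu a\,t-\delta.\tag{7}$$
*Here $c_0\in(0,1)$ is an absolute constant.*

*Proof.* Coordinates will be indexed by sets of examples. Each point or pair in the sample links a set to its union with that point or pair. A small linear force on the empty set then propagates to large subsets of $S$.

**Step 1: levels and weights.** Put $m=\lfloor n/2\rfloor$ if $\sigma\ge\kappa$, and $m=\lfloor n\sigma^2/(8\kappa^2)\rfloor$ otherwise. In both cases $m\le n\sigma^2/(2\nu^2)$ and $n/(m+1)\le2^{K+4}$. Hence
$$\sum_{m\le d\le n/2}\frac1{d+1}\le1+\log\frac n{m+1}\le5K.\tag{8}$$

Let $\mathcal D$ consist of the terms of the sequence $0,1,\dots,m,m+2,m+4,\dots$ that do not exceed $n/2$. Write $d^+$ for the successor of $d$ in $\mathcal D$. For $k=1,2$, let $\mathcal D_k=\{d\in\mathcal D:d^+=d+k\}$. Note that $\mathcal D_2$ is nonempty only if $\kappa=\nu$. Define
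$$y_d^2=\frac1{K\sqrt{(d+1)(d+m+1)}}+\frac1n,\qquad\omega_d=y_d\binom nd^{-1/2},\qquad q_d=\frac{\omega_{d^+}}{\omega_d}\le1.$$
Let $Y^2=\sum_{d\in\mathcal D}y_d^2$. Since $|\mathcal D|\ge n/4$, we have $Y^2\ge1/4$. Splitting the sum at $m$ and using (8) gives $Y^2\le 2/K+5+1\le8$.

**Step 2: the losses.** Let $\rho$ be uniform on $[N]$. There is one coordinate $w_I$ for each $I\subseteq[N]$ with $|I|\in\mathcal D$. For $z\in[N]$ and $e=\{z,z'\}$ with $z\ne z'$, define seminorms by
$$B_{\{z\}}(\mathbf w)^2=\sum_{\substack{z\notin I\\|I|\in\mathcal D_1}}\big(q_{|I|}w_I-w_{I\cup\{z\}}\big)^2,$$
$$B_e(\mathbf w)^2=\sum_{\substack{I\cap e=\emptyset\\|I|\in\mathcal D_2}}\big(q_{|I|}w_I-w_{I\cup e}\big)^2+\sum_{\substack{I\cap e=\emptyset\\|I|+1\in\mathcal D_2}}q_{|I|+1}^2\big(w_{I\cup\{z\}}-w_{I\cup\{z'\}}\big)^2.$$
Within either formula, each coordinate occurs in at most one square. Both seminorms are therefore $\sqrt2$-Lipschitz.

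Let $\Pi_z$ project onto the coordinates with $z\in I$, so that $\sum_z\Pi_z\preceq n\,\mathrm{Id}$. If $\Pi_{z'}\mathbf w=0$, then
$$B_e(\mathbf w)^2=B_0(\mathbf w)^2:=\sum_{|I|\in\mathcal D_2}q_{|I|}^2w_I^2.$$
Fix $\theta>0$. Apply Lemma 2 to $h_0=(\theta^2+B_0^2)^{1/2}$ and $h=(\theta^2+B_e^2)^{1/2}$, with $h=h_0$ when $z=z'$. The constant $\Lambda$ depends only on $n$ and $\theta$. With the resulting $\tilde h$, set
$$f(\mathbf w;z)=\frac18\Big(\sigma B_{\{z\}}(\mathbf w)-\frac{a\,w_\emptyset}{y_0}\Big),$$
$$g(\mathbf w;z,z')=\frac{f(\mathbf w;z)+f(\mathbf w;z')}2+\frac L8\,\tilde h(\mathbf w;z,z').$$

We have $a/y_0\le a\sqrt n\le\nu/20$. For large $N$, the stated Lipschitz and gradient bounds follow. Also $\sigma_f\le\sigma$ and $\sigma_g=\sigma_f/2$, because $\tilde h$ is degenerate. So the problem lies in $\mathcal P$.

Below, $o(1)$ denotes a uniform error that vanishes as $N\to\infty$ and then $\theta\to0$. With probability $1-o(1)$ the sample points are distinct, and we regard $S$ as a set. Let $\bar B_k$ be the average of $B_e$ over $e\subseteq S$ with $|e|=k$. Then
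$$R_S(\mathbf w)=\frac18\Big(\sigma\bar B_1(\mathbf w)+\kappa\bar B_2(\mathbf w)-\frac{a\,w_\emptyset}{y_0}\Big)+o(1).\tag{9}$$

**Step 3: the empirical risk.** Let $\mathbf v_S$ have coordinate $\omega_{|I|}$ when $I\subseteq S$, and $0$ otherwise. Then $\|\mathbf v_S\|=Y$ and $\bar B_1(\mathbf v_S)=\bar B_2(\mathbf v_S)=0$.

For any $\mathbf w$, let $s_d$ be the average of $w_I/\omega_d$ over $I\subseteq S$ with $|I|=d$. Then $s_0=w_\emptyset/y_0$ and $\langle\mathbf v_S,\mathbf w\rangle=\sum_dy_d^2s_d$. It follows that
$$\frac{w_\emptyset}{y_0}-\frac{\langle\mathbf v_S,\mathbf w\rangle}{Y^2}\le\sum_{d\in\mathcal D_1\cup\mathcal D_2}|s_d-s_{d^+}|.\tag{10}$$

In $B_e$, keep only the squares $(q_{|I|}w_I-w_{I\cup e})^2$ with $I\subseteq S\setminus e$. Apply Cauchy–Schwarz within each level, and then use convexity of the Euclidean norm to average over $e$. This gives
$$\bar B_k(\mathbf w)^2\ge\sum_{d\in\mathcal D_k}\binom{n-k}d\omega_{d^+}^2(s_d-s_{d^+})^2\ge\sum_{d\in\mathcal D_k}\Big(\frac{d+1}n\Big)^ky_{d^+}^2(s_d-s_{d^+})^2.$$
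Another use of Cauchy–Schwarz yields
$$\sum_{d\in\mathcal D_k}|s_d-s_{d^+}|\le\sqrt{\Omega_k}\,\bar B_k(\mathbf w),\qquad\Omega_k=\sum_{d\in\mathcal D_k}\frac{n^k}{(d+1)^k\,y_{d^+}^2}.$$

On $\mathcal D_1$ we have $y_{d^+}^{-2}\le K\sqrt{6m(d+1)}$. On $\mathcal D_2$ we have $y_{d^+}^{-2}\le3K(d+1)$. Together with (8), these give
$$\Omega_1\le5nKm\le(4nK\sigma/\nu)^2,\qquad\Omega_2\le15n^2K^2\le(4nK)^2.$$
The right side of (10) is therefore at most $\frac{4nK}\nu(\sigma\bar B_1+\kappa\bar B_2)$.

Multiply (10) by $a/8$ and put $\mathbf u_S=a\mathbf v_S/(8Y^2)$, which has norm at most $a/4$. Then (9) gives the first inequality in (6), with error $o(1)$. The second follows by evaluating (9) on the ray through $\mathbf v_S$.

**Step 4: the population risk.** With probability $1-o(1)$, a fresh set $e$ of $k$ points is disjoint from $S$. In that case
$$B_e(\mathbf v_S)^2=\sum_{d\in\mathcal D_k}q_d^2y_d^2=\sum_{d\in\mathcal D_k}y_{d^+}^2\,\frac{\binom nd}{\binom n{d^+}}.$$
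Each term with $d\ge n/4$ is at least $1/(9n)$, and $\mathcal D_1\cup\mathcal D_2$ has at least $n/8-2\ge n/16$ such levels. They all lie in $\mathcal D_1$ if $\sigma\ge\kappa$, and all lie in $\mathcal D_2$ otherwise. So the seminorm whose coefficient is $\nu$ has value at least $1/12$.

Consequently,
$$R(t\mathbf u_S)\ge\frac18\cdot\frac{ta}{8Y^2}\Big(\frac\nu{12}-a\Big)-o(1),\qquad R(0)=o(1).$$
Since $a\le\nu/128$ and $Y^2\le8$, this proves (7). Choose $\theta$ small and then $N$ large, so that all errors are below $\delta$. $\square$

### B.5 Proof of Theorem 5

Use Lemma 3 with $a=\nu/(4nK)$. Here $o(1)$ refers to $\delta\to0$.

**(a)** Since $\lambda\ge\|\mathbf u_S\|$, the point $\mathbf u_S/\lambda$ is feasible. Comparing it with $A_\lambda(S)$ through (6) gives
$$\frac\lambda2\|A_\lambda(S)-\mathbf u_S/\lambda\|^2\le2\delta.$$
By (7), with probability at least $1-\delta$,
$$F(A_\lambda(S))-F(0)\ge c_0\nu a/\lambda-o(1).$$
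The quantity $F(A_\lambda(S))-\min F$ is always nonnegative, so taking expectations proves (a).

**(b)** Let $b=\varepsilon_n/2\le L/4$, so that $b^2=\nu a$. Append one coordinate $w_0$, take the unit ball of the enlarged space, and add $-bw_0$ to both losses. The problem remains in $\mathcal P$. Inequalities (6) hold with $\mathbf u=(b,\mathbf u_S)$ in place of $\mathbf u_S$.

Fix any $\lambda\ge0$ and put $t=1/\max\{\lambda,\|\mathbf u\|\}\le1/b$. On the unit ball, the function $-\langle\mathbf u,\mathbf w\rangle+\frac\lambda2\|\mathbf w\|^2$ exceeds its value at $t\mathbf u$ by at least $\|\mathbf w-t\mathbf u\|^2/(2t)$. Every regularized minimizer is therefore within $2\sqrt{\delta/b}$ of $t\mathbf u$.

Compare with the feasible point $(1,0)$ and use (7). The excess risk is at least
$$b(1-tb)+c_0b^2t-o(1)\ge c_0b-o(1).$$
Neither the event of Lemma 3 nor the error term depends on $\lambda$. $\square$

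### B.6 Proof of Theorem 6

Suppose first that $\sigma\ge\kappa$, so that $\varepsilon_n=\sigma/\sqrt n$. Take $\mathcal W=[-1,1]$, $z\in\{\pm1\}$, $f=\frac\sigma2zw$ and $g=\frac\sigma4(z+z')w$. The classical biased-coin bound (see Agarwal et al. 2012) says that every learner has expected excess risk at least $c\sigma/\sqrt n$ for some law of $z$. From now on, $\nu=\kappa>\sigma$.

**Step 1: extreme step sizes.** We use two deterministic problems on $\mathcal W=[0,1]$.

- Let $f=g=-aw$ with $a=\min\{L,1/(\eta T)\}$. The average iterate is at most $1/2$, so the excess risk is at least $a/2$.
- Let $f=g=L|w-b/6|$ with $b=\min\{\eta L,1\}$. The iterates alternate between $0$ and $b$. Their average is either $0$ or at least $b/3$, so the excess risk is at least $Lb/6$.

We may therefore assume
$$1/(\eta T)\le\varepsilon_n\qquad\text{and}\qquad\eta L^2\le\varepsilon_n.\tag{11}$$
In particular, $T\ge n$.

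**Step 2: small fluctuations.** Apply Lemma 3 with $a=\min\{\nu/(4nK),1/(\eta T)\}$, and condition on a sample for which it holds. The points $\mathbf x_t=\eta(t-1)\mathbf u_S$ are feasible for $t\le T$. By convexity and (6),
$$\mathbb E\langle\xi_t+\mathbf u_S,\mathbf w_t-\mathbf x_t\rangle\ge-2\delta.$$
Also $\|\xi_t+\mathbf u_S\|\le\nu$. Hence
$$\mathbb E\|\mathbf w_{t+1}-\mathbf x_{t+1}\|^2\le\mathbb E\|\mathbf w_t-\mathbf x_t\|^2+4\eta\delta+\eta^2\nu^2.$$

As $\delta\to0$, the output is thus within $\eta\nu\sqrt T+o(1)$ of $\frac12\eta(T-1)\mathbf u_S$ in expectation. By (11), $\nu a\eta T\ge\varepsilon_n/4$. Since $R$ is $\nu$-Lipschitz, (7) gives
$$\mathrm{Exc}(A_{\eta,T})\ge c_0\varepsilon_n/16-\nu^2\eta\sqrt T-o(1).$$
This proves the theorem unless
$$\kappa^2\eta\sqrt T\ge c_0\varepsilon_n/32.\tag{12}$$

**Step 3: large fluctuations.** Assume (11) and (12). We build a degenerate problem on which SGD records its own history. Put
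$$\alpha=\min\Big\{\frac\kappa8,\frac1{\eta\sqrt{2T}}\Big\},\qquad\alpha'=\min\Big\{\frac{\kappa}{8\sqrt T},\frac\alpha{4n}\Big\},\qquad b=\eta\alpha.$$

Let $\rho$ be uniform on $[N]$. A *history* $\pi$ is a sequence of at most $T$ two-element subsets of $[N]$. Write $V(\pi)$ for their union, and $\pi e$ for $\pi$ followed by $e$. Each history has two coordinates, $x_\pi$ and $\zeta_\pi$, and $\mathcal W$ is the unit ball. Let $\tilde x_\pi=x_\pi$, except that $\tilde x_\emptyset=x_\emptyset+b$.

Fix a smooth convex function $\chi$ that vanishes on $[0,b/32]$ and has slope one on $[b/16,\infty)$. For $e=\{z,z'\}$, define
$$h(\mathbf w;e)=\alpha\,\chi\Big(\big\|\big((\tilde x_\pi-x_{\pi e}-\zeta_{\pi e})_+\big)_{|\pi|<T}\big\|_4\Big)+\alpha'\sum_{T/4\le s\le T/2}\chi\Big(\big\|(\zeta_\pi)_{|\pi|=s,\ e\not\subseteq V(\pi)}\big\|_2\Big).$$
This function is convex. Its Lipschitz constant is at most $3\alpha+\alpha'\sqrt T\le\kappa/2$. Because $\chi$ vanishes near zero, $h$ is $C^3$, with derivative bounds independent of $N$.

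Let $\Pi_z$ project onto the coordinates whose history has $z\in V(\pi)$, so that $\sum_z\Pi_z\preceq2T\,\mathrm{Id}$. If $\Pi_{z'}\mathbf w=0$, then $h(\mathbf w;e)$ equals
$$h_0(\mathbf w)=\alpha\,\chi\Big(\big\|((\tilde x_\pi)_+)_{|\pi|<T}\big\|_4\Big)+\alpha'\sum_{T/4\le s\le T/2}\chi\Big(\big\|(\zeta_\pi)_{|\pi|=s}\big\|_2\Big).$$
Set $h=h_0$ when $z=z'$. Apply Lemma 2, and take $f=0$ and $g=\tilde h/(1-\tau)$.

For large $N$, this problem lies in $\mathcal P$ and $R=h_0+o(1)$. The minimum of $h_0$ is zero, attained where $\tilde x=\zeta=0$. The gradients of $h$ and $\tilde h$ differ by $o(1)$, and $\nabla h$ is Lipschitz uniformly in $N$. So their SGD trajectories differ by $o(1)$ over $T$ steps. It suffices to follow SGD for $h$ on a sample of distinct points.

Let $\pi_t$ list the first $t$ pairs drawn. We claim that, after $t$ steps:

- $\tilde x$ equals $b$ at $\pi_t$ and vanishes elsewhere;
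- $\zeta$ is supported on $\pi_1,\dots,\pi_t$, with entries in $[0,b]$.

Suppose this holds, and let $e$ be the next pair. The only positive entry inside the $\ell_4$ norm is at $\pi_t$, and it equals $b$. The first term of $h$ therefore moves the mass of $\tilde x$ to $\pi_te$ and sets $\zeta_{\pi_te}=b$.

The second term lowers $\zeta_{\pi_s}$ by at most $\eta\alpha'\le b/(4n)\le b/32$. It does so only if $e\not\subseteq V(\pi_s)$ and $\zeta_{\pi_s}>b/32$, so the entries stay nonnegative. The squared norm of the iterate is at most $b^2(T+2)\le1$, so no projection occurs. This proves the claim.

Now fix $T/4\le s\le T/2$. The expected number of later pairs not contained in $V(\pi_s)$ is at most
$$2T(1-2/n)^s\le2T\exp(-T/(2n))\le2n.$$
Hence $\mathbb E\zeta_{\pi_s}\ge b/2$ from step $s$ onward. The corresponding coordinate of the average iterate $\bar{\mathbf w}$ has mean at least $b/4$.

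There are at least $T/8$ such values of $s$, and $\chi(x)\ge x-b/16$. Therefore
$$\mathbb E h_0(\bar{\mathbf w})\ge\frac{\alpha'bT}{64}\ge c\min\Big\{\kappa^2\eta\sqrt T,\ \kappa,\ \frac{\kappa^2\eta T}n,\ \frac1{\eta n}\Big\}.$$
The first entry is at least $c\varepsilon_n$ by (12). The second is at least $\varepsilon_n$ by definition. The last two are at least $K\varepsilon_n$ by (11). Taking $N$ large completes the proof. $\square$

### B.7 Proof of Proposition 1

Let $\mathbf w_\lambda$ minimize $R+\frac\lambda2\|\cdot\|^2$, and let $\hat{\mathbf w}$ be the output of $A_\lambda$ on the first half $S'$ of the sample. For differentiable losses, strong convexity gives
$$\lambda\|\hat{\mathbf w}-\mathbf w_\lambda\|\le\|\nabla R_{S'}(\mathbf w_\lambda)-\nabla R(\mathbf w_\lambda)\|.$$
The variance formula of Hoeffding (1948), stated in (1), then yields
$$\mathbb E\|\hat{\mathbf w}-\mathbf w_\lambda\|^2\le\frac{C\bar\sigma^2}{\lambda^2n}.$$
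The smoothing argument of B.2 extends this to all of $\mathcal P$, because minimizers of strongly convex objectives converge under uniform approximation.

On the second half, run RRM with regularizer $\frac{\lambda'}2\|\mathbf w-\hat{\mathbf w}\|^2$. By Theorem 4, applied conditionally on $S'$, its excess risk is at most
$$\frac\lambda2+\frac{C\lambda'\bar\sigma^2}{\lambda^2n}+\frac{C\nu^2}{\lambda'n}.$$
Take $\lambda=\sqrt{\nu\bar\sigma/n}$ and $\lambda'=\lambda\nu/\bar\sigma$. $\square$
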